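# The optimal deterministic convergence rate for monotone generalized complementarity problems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f,g:\mathbb R^n\to\mathbb R^n$ be $C^1$. Tawhid, Gu and Tran proved that the accumulation points of a descent algorithm solve the generalized complementarity problem when $\nabla g$ is nonsingular, $\nabla g^{-1}\nabla f$ is positive semi-definite and the merit function has bounded level sets. We assume less: $\langle f'(x)v,g'(x)v\rangle\ge0$, $f'+g'$ is nonsingular, $\|f\|+\|g\|$ is coercive, and a solution exists. We give a descent algorithm that uses no derivatives and whose whole sequence converges to a solution. As $\varepsilon\to0$, it reaches merit value $\varepsilon$ with $o(\ln^2(1/\varepsilon))$ evaluations. If $f'+g'$ has an admissible modulus of continuity $\omega$ on bounded sets, it needs $O(\ln^2(1/\varepsilon)/\ln(1/\omega(\varepsilon)))$ evaluations. In the Hölder case the merit values therefore converge R-linearly, with no error bound or nondegeneracy assumption. For fixed $n\ge2$ and the generalized Fischer-Burmeister merit function, both bounds are optimal among deterministic methods using values and Jacobians, even under the hypotheses of Tawhid, Gu and Tran. The bounds count evaluations, not arithmetic operations.

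**Keywords** Generalized complementarity problem · Merit function · Descent algorithm · Cutting planes · Evaluation complexity

## 1 Introduction

Given $C^1$ maps $f,g:\mathbb R^n\to\mathbb R^n$, the generalized complementarity problem GCP$(f,g)$ asks for a point $x$ with
$$f(x)\ge0,\qquad g(x)\ge0,\qquad \langle f(x),g(x)\rangle=0. \tag{1.1}$$
The choice $g(x)=x$ gives the nonlinear complementarity problem (NCP). An NCP function is a function $\phi:\mathbb R^2\to\mathbb R$ that vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. For any such function, the solutions of (1.1) are the zeros of the merit function
$$\Psi(x):=\frac12\sum_{i=1}^n\phi(f_i(x),g_i(x))^2. \tag{1.2}$$

### 1.1 Earlier methods

Geiger and Kanzow (1996) and Chen and Pan (2008) gave descent methods for (1.2) for the monotone NCP. Tawhid et al. (2018) extended this approach to (1.1). They work with smooth merit functions of Fischer-Burmeister type, under the following hypothesis.

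**(T)** For every $x$, $\nabla g(x)$ is nonsingular and $\nabla g(x)^{-1}\nabla f(x)$ is positive semi-definite. The level sets of $\Psi$ are bounded.

Their global convergence result, Proposition 4.1, says that the iterates have accumulation points and that these solve (1.1). Each iteration uses $\nabla g$. No rate is proved, although their experiments suggest a linear one.

Linear rates for related derivative-free NCP methods are known under conditions such as strong monotonicity (Yamada et al. 2000; Chen et al. 2009). For the GCP, the trust region method of Jiang et al. (1998) is locally superlinear under a nonsingularity condition at the solution.

Cutting-plane methods converge linearly without such conditions for monotone variational inequalities (Lüthi 1985; Nemirovski et al. 2010) and for fixed points of nonexpansive maps (Sikorski et al. 1993; Huang et al. 1999). However, they must evaluate the operator at prescribed points of the space in which it is monotone. For problems that are convex only after a change of variables, Fatkhullin et al. (2024) obtain polynomial bounds in $1/\varepsilon$ in a different, stochastic model.

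### 1.2 Motivation and outline

When $g$ is invertible, (1.1) is the NCP for $f\circ g^{-1}$. This reduction does not determine the cost of (1.1), because every evaluation of $f\circ g^{-1}$ requires the solution of a nonlinear system. We determine that cost. Our assumptions are as follows.

**(A1)** For all $x$ and $v$, $f'(x)+g'(x)$ is nonsingular and $\langle f'(x)v,g'(x)v\rangle\ge0$.

**(A2)** $\|f(x)\|+\|g(x)\|\to\infty$ as $\|x\|\to\infty$.

**(A3)** GCP$(f,g)$ has a solution.

They are strictly weaker than the hypotheses of Tawhid et al. (Remark 2.1). Both Jacobians may be singular, and the solution set may be unbounded.

Theorem 4.1 shows that one derivative-free algorithm, which is given no problem constants, converges under (A1)–(A3). As $\varepsilon\to0$ with the problem fixed, it reaches $\Psi\le\varepsilon$ at the following cost.

| Regularity of $f'+g'$ on bounded sets | Evaluations of $(f,g)$ |
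|---|---|
| continuous | $o(\ln^2(1/\varepsilon))$ |
| admissible modulus $\omega$ (Definition 2.1) | $O\big(\ln^2(1/\varepsilon)/\ln(1/\omega(\varepsilon))\big)$ |
| Hölder continuous | $O(\ln(1/\varepsilon))$ |

For $n\ge2$ and merit functions satisfying (1.3) below, Theorem 5.1 and Corollary 5.1 show that no deterministic method using values and Jacobians can improve any row, even under (T). In particular, no such method converges linearly in the number of evaluations on all problems satisfying (T).

Section 2 reformulates the problem. Section 3 constructs a cutting-plane procedure that makes few long moves at every scale, so that most of the nonlinear systems come with very accurate starting points. Section 4 gives the algorithm and Section 5 the lower bound.

### 1.3 The NCP functions considered

Throughout, $\phi$ is any locally Lipschitz NCP function. For the lower bound we also require, for some $\kappa_0>0$,
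$$|\phi(a,b)|\ge\kappa_0|\min(a,b)|. \tag{1.3}$$

**Example 1** The generalized Fischer-Burmeister function $\phi_p(a,b)=a+b-\|(a,b)\|_p$, $p>1$, satisfies (1.3) with $\kappa_0=2-2^{1/p}$. To check this well-known fact, let $a\le b$. If $a\le0$, then $\phi_p(a,b)\le a$. If $a>0$, then $\phi_p(a,b)\ge\phi_p(a,a)=\kappa_0a$.

## 2 Preliminaries

Norms are Euclidean, $B$ is the closed unit ball, and $|A|$ is the volume of a set $A$. The Jacobian of $f$ is $f'$, and $\nabla f=(f')^T$. An *evaluation* computes $f$ and $g$ at one point. Put
$$h:=f+g,\qquad r:=\min(f,g)\quad\text{(componentwise)}.$$
The zeros of $r$ are the solutions of (1.1). Since $\phi(a-m,b-m)=0$ for $m=\min(a,b)$, local Lipschitz continuity gives
$$\Psi(x)=O(\|r(x)\|^2)\quad\text{on bounded sets}. \tag{2.1}$$

**Remark 2.1** Under (T), the matrix $f'(g')^{-1}$ is positive semi-definite. Hence $\langle f'v,g'v\rangle\ge0$ and $\langle h'v,g'v\rangle\ge\|g'v\|^2$, which gives (A1). Bounded level sets give (A2), because $\phi$ is continuous. In the setting of Tawhid et al. (2018), (A3) is part of the conclusion of their Proposition 4.1. On the other hand, $f(x)=(x_1,0)$ and $g(x)=(0,x_2)$ satisfy (A1)–(A3) but not (T). Every solvable monotone $C^1$ NCP also satisfies (A1)–(A3).

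**Definition 2.1** A *gauge* is a concave, nondecreasing, unbounded function $\Lambda:[0,\infty)\to[0,\infty)$ with $\Lambda(s)\le s$. Its *admissible modulus* is
$$\omega(t):=e^{-\Lambda(\ln(1/t))}\quad(0<t\le1),$$
extended by $\omega(0)=0$ and $\omega(t)=1$ for $t>1$. A map $P$ *has modulus $\omega$* on a set if $\|P(x)-P(y)\|\le H\omega(\|x-y\|)$ there for some constant $H$. We write
$$W(L):=L^2/\Lambda(L).$$

The gauge $\Lambda(s)=\alpha s$, $0<\alpha\le1$, describes Hölder continuity on bounded sets. For every gauge, $\Lambda$ is 1-Lipschitz and $\Lambda(s)/s$ is nonincreasing. Consequently $\omega$ is nondecreasing, $\omega(t)/t$ is nonincreasing, $\omega(t)\ge\min(1,t)$, and
$$\lambda W(L)\le W(\lambda L)\le\lambda^2W(L)\qquad(\lambda\ge1). \tag{2.2}$$

**Lemma 2.1** *If $\lambda(s)\to\infty$ as $s\to\infty$, then some gauge satisfies $\Lambda(s)\le\lambda(s)$ for all large $s$. Every continuous map on a compact set has an admissible modulus.*

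*Proof* Choose $0=s_0<s_1<\cdots$, with nondecreasing gaps of length at least 1, such that $\lambda\ge j+1$ on $[s_j,\infty)$ for $j\ge1$. Interpolate the values $\Lambda(s_j)=j$ linearly. For the second claim, take $\lambda(s)=-\ln\omega_0(e^{-s})$, where $\omega_0$ is the modulus of continuity of the map. ∎

The next lemma is based on the parametrization of Minty (1962). A map $S$ is *firmly nonexpansive* if $\mathrm{Id}-2S$ is nonexpansive, or equivalently if
$$\langle S(u)-S(u'),u-u'\rangle\ge\|S(u)-S(u')\|^2\quad\text{for all }u,u'.$$

**Lemma 2.2** *Under (A1) and (A2), $h$ is a $C^1$ diffeomorphism of $\mathbb R^n$, and $S:=r\circ h^{-1}$ is firmly nonexpansive.*

*Proof* Put $\tilde h=f-g$. By (A1), $h$ is a local diffeomorphism and $\|\tilde h'(x)v\|\le\|h'(x)v\|$.

We use the following criterion (Ortega and Rheinboldt 1970, Sect. 5.3). A local homeomorphism $h$ of $\mathbb R^n$ is a homeomorphism onto $\mathbb R^n$ if every continuous path $x:[0,b)\to\mathbb R^n$, $b\le1$, with $h(x(t))=u+tv$ has a limit at $b$. Along such a path, $h$ and $\tilde h$ have speed at most $\|v\|$. Thus $f$ and $g$ are bounded along it, and the path is bounded by (A2). Its velocity $h'(x(t))^{-1}v$ is then bounded, so the limit exists.

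The Jacobian of $\tilde h\circ h^{-1}$ has norm at most 1, so this map is nonexpansive. Since $2r_i=h_i-|\tilde h_i|$, its componentwise absolute value is $\mathrm{Id}-2S$, which is therefore nonexpansive too. ∎

Now assume (A1)–(A3) and fix $u^0\in\mathbb R^n$. The set $S^{-1}(0)$ is nonempty, and it is closed and convex as the fixed point set of a nonexpansive map. Let $\bar u$ be its point nearest to $u^0$, and put $d=\|\bar u-u^0\|$. We use the classical regularization (Browder 1967)
$$S_\mu(u):=(1-\mu)S(u)+\mu(u-u^0),\qquad0<\mu\le\tfrac12.$$

**Lemma 2.3** *The map $S_\mu$ is firmly nonexpansive and has a unique zero $u_\mu$. Moreover,*
$$\|u-u_\mu\|\le\|S_\mu(u)\|/\mu,\qquad\|u_\mu-u^0\|\le d,\qquad\|S(u_\mu)\|\le2\mu d,$$
*and $u_\mu\to\bar u$ as $\mu\to0$.*

*Proof* The map $S_\mu$ is a convex combination of firmly nonexpansive maps, and it is strongly monotone with constant $\mu$. Also, $\mathrm{Id}-S_\mu=(1-\mu)(\mathrm{Id}-S)+\mu u^0$ is a contraction. This gives the first assertion and the first inequality.

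Monotonicity of $S$ gives $\langle u^0-u_\mu,u_\mu-\bar u\rangle\ge0$, and hence the other two inequalities. Every cluster point of $u_\mu$ as $\mu\to0$ is therefore a zero of $S$ within distance $d$ of $u^0$, so it equals $\bar u$. ∎

We also need three facts of convex geometry. Let $A\subset\mathbb R^n$ be a convex body with centroid $c$.

- Every closed half-space containing $c$ contains at least the fraction $1/e$ of the volume of $A$ (Grünbaum 1960).
- $c-\frac1n(z-c)\in A$ for all $z\in A$ (Minkowski–Radon; see Bonnesen and Fenchel 1934).
- The $n$th root of the volume of parallel $n$-dimensional sections of a compact convex set is concave where the sections are nonempty (Brunn–Minkowski; ibid.).

## 3 Localizing a minimizer of the merit function

We shall locate $u_\mu$ by cutting planes. Centroids and volumes of parallel bodies $C+\eta B$ have been used in convex body chasing and contextual search (Bubeck et al. 2020; Liu et al. 2021; Gollapudi et al. 2021). Here they are applied to nested regions, each of which is moved only after a definite loss of volume. Set
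$$\theta=\frac1{n+1},\qquad\Gamma=n\ln\big(8(n^2+n+1)\big),\qquad q=40\Gamma+6.$$
Note that $q>130$ and $\ln q=O(\ln(n+1))$.

**Lemma 3.1** *Let $\tilde C\subset C$ be compact convex sets with $C\neq\emptyset$, and let $\eta>0$. Put $A=C+\eta B$ and $\tilde A=\tilde C+\eta B$. Let $c$ be the centroid of $A$, and put $Z=c+\theta(A-c)$ and $Q=c+\eta B$.*

*(a) If $Z\not\subset\tilde A$, then $|\tilde A|\le e^{-1/8}|A|$.*

*(b) If $Z\subset\tilde A$, then for $0<\xi\le\eta$,*
$$\ln\frac{|(C\cap Q)+\xi B|}{|(\tilde C\cap Q)+\xi B|}\le\ln\frac{|C+\xi B|}{|\tilde C+\xi B|}+\Gamma .$$

*Proof* (a) Choose $y\in A$ with $(1-\theta)c+\theta y\notin\tilde A$. This point is the centroid of $(1-\theta)A+\theta y$, which is a subset of $A$ of volume at least $|A|/e$. It lies in a closed half-space disjoint from $\tilde A$. Grünbaum's inequality gives $|\tilde A|\le(1-e^{-2})|A|\le e^{-1/8}|A|$.

(b) For $z\in A$ put
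$$V(z)=|(C\cap(z+\eta B))+\xi B|,$$
and define $\tilde V$ on $\tilde A$ in the same way from $\tilde C$. The numbers $V(z)$ are the volumes of the sections of the compact convex set
$$\{(z,x):\ \|z-y\|\le\eta\text{ and }\|x-y\|\le\xi\text{ for some }y\in C\}.$$
Thus $V^{1/n}$ is concave. The section of this set at a fixed $x\in C+\xi B$ contains a ball of radius $\eta$ and lies in a ball of radius $2\eta$. The same statements hold for $\tilde C$. By Fubini's theorem,
$$\int_AV\le2^n|\eta B|\,|C+\xi B|,\qquad\int_{\tilde A}\tilde V\ge|\eta B|\,|\tilde C+\xi B|. \tag{3.1}$$

Concavity gives $V\ge2^{-n}V(c)$ on $(c+A)/2$, so
$$V(c)|A|\le4^n\int_AV. \tag{3.2}$$

For $z\in\tilde A$, the point $c-\frac\theta n(z-c)$ lies in $Z\subset\tilde A$. The point $c$ is a convex combination of this point and $z$, with weight $1/(n^2+n+1)$ on $z$. Hence $\tilde V(z)\le(n^2+n+1)^n\tilde V(c)$, and
$$\int_{\tilde A}\tilde V\le(n^2+n+1)^n\,\tilde V(c)|A|. \tag{3.3}$$
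Combining (3.1)–(3.3) gives the stated bound on $V(c)/\tilde V(c)$. ∎

**Procedure 3.1** The input is $u^0$, $D\ge1$ and $L\ge1$. Let $m$ be the largest integer with $Lq^{1-m}\ge1$, and put
$$\ell_i=Lq^{i-m},\qquad\eta_i=De^{-\ell_i}\qquad(1\le i\le m).$$
The procedure stores a set $K$, and a point $c_i$ and sets $Z_i,Q_i$ for each $i$. The symbol $C_i$ always means $K\cap Q_1\cap\dots\cap Q_{i-1}$, formed from the current sets.

*Step 0:* Set $K=u^0+DB$ and $i=1$.

*Step 1:* For $j=i,\dots,m$ in turn, let $c_j$ be the centroid of $A=C_j+\eta_jB$, and store $Z_j=c_j+\theta(A-c_j)$ and $Q_j=c_j+\eta_jB$.

*Step 2:* Issue $c_m$ as a *query of order $i$*. The caller either halts the procedure or returns a closed half-space disjoint from $Q_m$. Intersect $K$ with this half-space, and stop if $K$ becomes empty.

*Step 3:* Let $i$ be the least index with $Z_i\not\subset C_i+\eta_iB$, and go to Step 1.

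The index in Step 3 exists, because $c_m\notin K+\eta_mB$ after the cut. The inclusion $Z_j\subset C_j+\eta_jB$ implies $C_{j+1}\ne\emptyset$, so all centroids are defined. Whenever a query is issued, this inclusion holds for every $j$.

**Theorem 3.1** *Whatever half-spaces are returned, Procedure 3.1 issues at most $20n\ell_i$ queries of order at most $i$, and hence at most $20nL$ queries in all. Every query lies in $u^0+2DB$. A query of order $i\ge2$ lies within $4\eta_{i-1}$ of the preceding query.*

*Proof* Every query lies in $C_m+\eta_mB\subset u^0+2DB$. A query of order $i\ge2$ and its predecessor both lie within $\eta_m$ of the same ball $Q_{i-1}$. This proves the last two claims.

Consider any finite initial sequence of queries. For $i\ge1$, divide it into *$i$-blocks* by starting a new block at each query of order at most $i$. The whole sequence is the only 0-block. Let $N_i$ be the number of $i$-blocks. During an $i$-block, $Q_1,\dots,Q_i$ are fixed and $C_{i+1}$ decreases.

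Let $\Delta_i(\xi)$ be the sum, over all $i$-blocks, of the decrease of $\ln|C_{i+1}+\xi B|$ from the first query of the block to the last. Then
$$\Delta_0(\eta_i)\le n\ln(1+D/\eta_i)\le2n\ell_i.$$

Apply Lemma 3.1(b) to the values of $C_i$ at the first and last query of each $i$-block. Since $C_i$ decreases throughout each $(i-1)$-block, summation gives
$$\Delta_i(\xi)\le\Delta_{i-1}(\xi)+\Gamma N_i\qquad(0<\xi\le\eta_i).$$

Next take two consecutive $i$-blocks inside one $(i-1)$-block. The second begins because $Z_i\not\subset C_i+\eta_iB$. By Lemma 3.1(a), $\ln|C_i+\eta_iB|$ falls by at least $1/8$ between their first queries. There are $N_i-N_{i-1}$ such pairs. Therefore
$$N_i\le N_{i-1}+8\Delta_{i-1}(\eta_i)\le N_{i-1}+16n\ell_i+8\Gamma\sum_{j=1}^{i-1}N_j.$$
Since $N_0=1$ and $\ell_1\ge1$, we get $N_1\le17n\ell_1$. For $i\ge2$, induction gives
$$N_i\le16n\ell_i+(8\Gamma+1)\frac{20n\ell_i}{q-1}=20n\ell_i.\qquad∎$$

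## 4 A descent algorithm

A query $c$ is answered by solving $h(y)=c$ approximately. For this we use a standard damped finite-difference Newton method. Let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors.

**Procedure 4.1** The input is $y$, $c$ and $\eta>0$.

*Step 1:* Put $\rho=\|h(y)-c\|$. If $\rho\le\eta$, return $y$. Otherwise set $t=1$.

*Step 2:* Form the matrix $M$ with columns $(h(y+t\rho\,\mathbf e_j)-h(y))/(t\rho)$. If $M$ is nonsingular and $y^+=y-tM^{-1}(h(y)-c)$ satisfies
$$\|h(y^+)-c\|\le(1-t/2)\rho,$$
replace $y$ by $y^+$ and go to Step 1. Otherwise halve $t$ and repeat Step 2.

One execution of Step 2 is called a *trial*. It costs at most $n+1$ evaluations.

**Lemma 4.1** *Assume (A1) and (A2), and let $R>0$. Let $X$ be a closed ball containing all points within distance 1 of $h^{-1}(u^0+3RB)$, and suppose that $h'$ has modulus $\omega$ on $X$. There are constants $s_*\ge1$ and $N_*$ such that the following holds whenever $c,h(y)\in u^0+RB$, $L\ge1$ and $\eta\ge e^{-L}$.*

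*(a) If $\|h(y)-c\|\le e^{-s}$ with $s_*\le s\le L$, then Procedure 4.1 makes at most $1+\frac{3L}{\Lambda(L)}\ln\frac Ls$ trials.*

*(b) In every case it makes at most $N_*+\frac{3L}{\Lambda(L)}\ln L$ trials.*

*Proof* Since $\rho$ decreases, all accepted points lie in the compact set $h^{-1}(u^0+3RB)$. Let $\beta\ge1$ bound $\|h'(\cdot)^{-1}\|$ there, and put $\tau=t\rho$. For $\tau$ below a fixed threshold,
$$\|M-h'(y)\|\le\sqrt nH\omega(\tau)\le\frac1{2\beta},\qquad\|M^{-1}\|\le2\beta,\qquad\|y^+-y\|\le2\beta\tau\le1.$$
Using $\omega(2\beta\tau)\le2\beta\omega(\tau)$, we obtain
$$\|h(y^+)-c\|\le(1-t)\rho+\kappa\,\omega(\tau)\tau,\qquad\kappa=2\beta H(2\beta+\sqrt n).$$
Choose $s_*\ge1$ so that, for $\tau\le e^{-s_*}$, these estimates hold and $\kappa\omega(\tau)\le\omega(\tau)^{1/2}\le\frac12$. Every trial with $t\rho\le e^{-s_*}$ then succeeds.

Since $\rho\le2R$, every accepted step has $t\ge\min\{1,e^{-s_*}/(4R)\}$. So after a bounded number of trials, either the procedure has stopped or $\rho\le e^{-s_*}$.

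From then on $t=1$ is accepted. As long as the procedure continues, $\sigma:=\ln(1/\rho)$ is less than $L$, and its next value is at least
$$\sigma+\frac{\Lambda(\sigma)}2\ge\sigma\Big(1+\frac{\Lambda(L)}{2L}\Big)\ge\sigma\exp\frac{\Lambda(L)}{3L}. \tag{4.1}$$
Both claims follow. ∎

**Algorithm 4.1**

*Step 0:* Choose $x^0$. Set $y=x^0$, $u^0=h(x^0)$, $D=1$ and $k=1$.

*Step 1:* If $\Psi(x^{k-1})=0$, stop. Otherwise set $L=2^k$ and $\mu=e^{-L/2}$.

*Step 2:* Put $\eta=De^{-L}$ and run Procedure 3.1 with input $(u^0,D,L)$. At a query $c$, replace $y$ by the output of Procedure 4.1 for $(y,c,\eta)$, and compute
$$v=(1-\mu)r(y)+\mu(h(y)-u^0).$$
If $\|v\|\le2\eta$, halt Procedure 3.1 and go to Step 3. Otherwise return the half-space
$$\{u:\langle v,h(y)-u\rangle\ge\|v\|^2\}. \tag{4.2}$$
If $K$ becomes empty, double $D$ and repeat Step 2.

*Step 3:* Put $y^k=y$. Set $x^k=y^k$ if $\Psi(y^k)<\Psi(x^{k-1})$, and $x^k=x^{k-1}$ otherwise. Increase $k$ by one and go to Step 1.

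Let $N(\varepsilon)$ be the number of evaluations made until an iterate satisfies $\Psi(x^k)\le\varepsilon$.

**Theorem 4.1** *Let $f,g$ be $C^1$ maps satisfying (A1)–(A3), let $\phi$ be a locally Lipschitz NCP function, and let $x^0$ be arbitrary.*

*(a) Algorithm 4.1 is well defined and $\Psi(x^k)$ is nonincreasing. Either the algorithm stops at a solution, or $x^k$ converges to the solution that minimizes $\|h(x)-h(x^0)\|$. Moreover, $N(\varepsilon)=o(\ln^2(1/\varepsilon))$ as $\varepsilon\to0$.*

*(b) If $h'$ has an admissible modulus $\omega$ on bounded sets, then for all sufficiently small $\varepsilon$,*
$$N(\varepsilon)\le3000\,n(n+1)\ln q\;\frac{\ln^2(1/\varepsilon)}{\ln(1/\omega(\varepsilon))}. \tag{4.3}$$

*(c) If $h'$ is Hölder continuous with exponent $\alpha\in(0,1]$ on bounded sets, then for all sufficiently small $\varepsilon$,*
$$N(\varepsilon)\le3000\,\alpha^{-1}n(n+1)\ln q\,\ln(1/\varepsilon).$$

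*The thresholds for $\varepsilon$ may depend on the problem, $\phi$, $\omega$ and $x^0$.*

*Proof* **Well-definedness.** We have $v=S_\mu(h(y))$. Every point of (4.2) is at distance at least $\|v\|>2\eta$ from $h(y)$. Since $\|h(y)-c\|\le\eta=\eta_m$, the half-space is disjoint from $Q_m$, as Procedure 3.1 requires.

By firm nonexpansiveness, (4.2) contains $u_\mu$. Hence $K$ can become empty only if $D<d$. So $D$ is doubled finitely often, and $D\le\bar D:=\max\{1,2d\}$ throughout.

All calls of Procedure 4.1 have $c,h(y)\in u^0+RB$ with $R=3\bar D$. Let $X$ be the corresponding ball in Lemma 4.1. Let $\Lambda$ be any gauge for which $h'$ has modulus $\omega$ on $X$; one exists by Lemma 2.1. By Lemma 4.1 and Theorem 3.1, Step 2 is finite.

**Convergence.** At Step 3, Lemma 2.3 and the nonexpansiveness of $S$ give
$$\|h(y^k)-u_\mu\|\le2\eta/\mu\le2\bar D\mu,\qquad\|r(y^k)\|\le2(\bar D+d)\mu.$$
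If the algorithm stops, all claims are immediate. Otherwise $y^k\to h^{-1}(\bar u)$, and (2.1) gives
$$\Psi(x^k)\le\Psi(y^k)=O(e^{-2^k}). \tag{4.4}$$
The values $\Psi(x^k)$ are positive, so infinitely many $y^k$ are accepted. Hence $x^k\to h^{-1}(\bar u)$.

**Cost of one iteration.** Let $k$ be so large that $D$ no longer changes, and put $\bar\ell=2\max\{s_*,\ln(5\bar D)\}$. Consider a query of order $i\ge2$ with $\ell_{i-1}\ge\bar\ell$. By Theorem 3.1, Procedure 4.1 starts with
$$\|h(y)-c\|\le5\eta_{i-1}\le e^{-\ell_{i-1}/2}.$$
By Lemma 4.1(a), the number of its trials is at most
$$1+\frac{3L}{\Lambda(L)}\ln(2q^{m-i+1})\le\frac{4L}{\Lambda(L)}(m-i+1)\ln q.$$
There are at most $20nLq^{i-m}$ queries of order $i$. All these queries together therefore need at most
$$80\,n\ln q\;W(L)\sum_{j\ge0}(j+1)q^{-j}\le82\,n\ln q\;W(L)$$
trials.

Every other query has an order $i$ with $\ell_i<q\bar\ell$. By Theorem 3.1 there are at most $20nq\bar\ell$ of them. By Lemma 4.1(b), they need $O(L\ln L/\Lambda(L))=o(W(L))$ trials in total. Thus, for large $k$, iteration $k$ uses at most $90\,n(n+1)\ln q\;W(2^k)$ evaluations.

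**Total cost.** By (2.2), the first $k$ iterations use at most $O(1)+180\,n(n+1)\ln q\;W(2^k)$ evaluations. For small $\varepsilon$, choose $k$ with
$$2\ln(1/\varepsilon)\le2^k<4\ln(1/\varepsilon).$$
Then $\Psi(x^k)\le\varepsilon$ by (4.4), and $W(2^k)\le16W(\ln(1/\varepsilon))$. This proves (4.3) for the chosen gauge, and hence (b) and (c). Since $\Lambda$ is unbounded, it also proves the last claim of (a). ∎

**Remark 4.1** Procedure 3.1 uses exact centroids and inclusion tests. These need no evaluations, but they are computationally expensive. Part (a) also holds with the ordinary ellipsoid method in its place, which needs only polynomially many arithmetic operations per cut.

To see this, start the ellipsoid method from $u^0+2DB$, and cut off any center outside this ball. At any other center $c$ with $\|v\|>2\eta$, use the cut $\langle v,u-c\rangle\le0$, which retains $u_\mu+\eta B$. Each cut multiplies the volume by at most $e^{-1/(2n+2)}$. So if $D\ge d$, at most $2n(n+1)(L+1)$ cuts occur, and we double $D$ when this number is exceeded. By (4.1), $\sigma$ increases by at least $\Lambda(\sigma)/2$ in each trial once $\sigma\ge s_*$. Each query therefore costs $o(L)$ evaluations, and each iteration costs $o(L^2)$.

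## 5 Worst-case test problems

A *deterministic first-order method* chooses points $z^1,z^2,\dots$, each as a function of the values of $f,g,f',g'$ at the preceding points. All iterates and trial points are included in this sequence. A method that stops is regarded as repeating its last point. Both Algorithm 4.1 and the algorithm of Tawhid et al. (2018) are of this kind.

**Theorem 5.1** *Let $n\ge2$, let $\omega$ be an admissible modulus, and let $\phi$ satisfy (1.3). For every deterministic first-order method there are $C^1$ maps $f,g$ with the following properties.*

*(a) Hypothesis (T) holds, $f'$ and $g'$ are bounded and have modulus $\omega$ on $\mathbb R^n$, and GCP$(f,g)$ has exactly one solution.*

*(b) For all sufficiently small $\varepsilon$,*
$$\Psi(z^t)>\varepsilon\quad\text{whenever}\quad t\le10^{-7}\,\frac{\ln^2(1/\varepsilon)}{\ln(1/\omega(\varepsilon))}.$$

The proof uses a resisting oracle in the sense of Nemirovski and Yudin (1983). The solution lies on a hidden curve, and the method must locate the curve accurately before it learns in which direction to continue. A nested search of this kind underlies the lower bound of Etessami et al. (2020) for order-preserving maps on a grid. Here it must be realized at all scales by one monotone problem with prescribed smoothness.

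*Proof* It suffices to treat $n=2$, since we may append $f_i=g_i=x_i$ for $i>2$.

**1. Parameters.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals 1 on $[-\frac12,\frac12]$. Constants in $O(\cdot)$ are absolute. Let $L_1$ be a sufficiently large integer, depending only on the gauge $\Lambda$, with $\Lambda(L_1)\ge1$. For $j\ge1$ put
$$L_j=4^{j-1}L_1,\qquad m_j=\Big\lceil\frac{L_j}{2\Lambda(L_j)}\Big\rceil,\qquad T_j=m_jL_j,\qquad R_j=e^{-4L_j},$$
$$\delta_j=e^{-20\Lambda(L_j)},\qquad\rho_{j,k}=e^{-10L_j}\delta_j^k,\qquad\varepsilon_j=e^{-41L_j}.$$
We omit the index $j$ when it is fixed. We have $W(L)/2\le T\le L^2$. For $0\le k<m$ we have $\rho_k\ge e^{-20L}$. Since $\Lambda(20L)\le20\Lambda(L)\le20L$, it follows that
$$\delta\le\omega(\rho_k),\qquad\rho_{k+1}\ge e^{-40L}>2\varepsilon_j\qquad(0\le k<m). \tag{5.1}$$

**2. The adversary.** We maintain a closed interval $I$, a function $G$ on $\mathbb R^2$ and a function $w$ on $\mathbb R$. Initially $I=[0,e^{-L_1}]$, $G(x)=x_2$ and $w=0$.

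Phase $j$ starts with $|I|=e^{-L_j}$ and treats the next $T_j$ points chosen by the method. Some points create a *bump*, which has an abscissa and a level. A point $z=(a,b)$ is treated as follows. If $a\in I$, let $k$ be one more than the largest level of a bump of this phase whose abscissa is within $2R$ of $a$. Put $k=0$ if there is no such bump.

- If $a\in I$ and $k<m$, create a bump with abscissa $a$ and level $k$. Put $\nu=1$ if $b\ge w(a)$, and $\nu=-1$ otherwise. Add to $G$ the function
$$2\nu\rho_{k+1}\,\chi\Big(\frac{x_1-a}R\Big)\chi\Big(\frac{x_2-w(x_1)}{\rho_k}\Big). \tag{5.2}$$
Then subtract $2\nu\rho_{k+1}\chi((\cdot-a)/R)$ from $w$.
- If $a\in I$ and $k=m$, make a *cut*: replace $I$ by an outer third of $I$ that is farthest from $a$.
- If $a\notin I$, do neither.

In all three cases, finish by removing a piece of length $2R$ from each end of $I$. The answer given to the method is specified in part 5.

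We claim that $|I|\ge e^{-3L}$ throughout the phase. Suppose this has held so far. A cut at $a$ is preceded by a chain of bumps of levels $m-1,\dots,0$, all with abscissas within $2mR$ of $a$. The abscissas of two cuts differ by at least $e^{-3L}/6>4mR$, so their chains are disjoint. Hence there are at most $T/m=L$ cuts, and after the current point
$$|I|\ge3^{-L}e^{-L}-4TR\ge e^{-3L}.$$

Let $I_j$ be the interval at the end of phase $j$. The bump abscissas of this phase divide its middle third into at most $T+1$ pieces, one of which is longer than $7R$. We can therefore start phase $j+1$ with an interval of length $R_j=e^{-L_{j+1}}$ that lies in this middle third, at distance more than $3R_j$ from those abscissas. The intervals $I_j$ have exactly one common point $a^*$.

**3. The limit of $G$.** Fix $s\in\mathbb R$. Say that a bump *lies over $s$* if its abscissa satisfies $|s-a|\le R$. The bumps over $s$ belong to a single phase, and their levels increase strictly with time.

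For such a bump, let $w^-$ and $w^+$ be the function $w$ just before and just after its creation. Put
$$J=w^-(s)+[-\rho_k,\rho_k],\qquad J^+=w^+(s)+[-\rho_{k+1},\rho_{k+1}].$$
Call $J$ its *window*. A point $(s,y)$ can belong to the support of a bump only if the bump lies over $s$ and $y$ is in its window.

Since $3\delta<\frac12$, the interval $J^+$ lies in the middle half of $J$. The window of the next bump over $s$ lies in $J^+$. Therefore
$$\text{all later windows over }s\text{, and the final value }w(s),\text{ lie in }J^+. \tag{5.3}$$

At all times, $|w'|$ and $|w''|$ are $O(\sum_jT_je^{-10L_j}R_j^{-2})$, and hence at most 1. The gradient of (5.2) is $P+\tilde P$, where
$$P=2\nu\delta\,\chi\Big(\frac{x_1-a}R\Big)\chi'\Big(\frac{x_2-w^-(x_1)}{\rho_k}\Big)\big(-(w^-)'(x_1),\,1\big),$$
$$\tilde P=2\nu\delta\,\frac{\rho_k}R\,\chi'\Big(\frac{x_1-a}R\Big)\chi\Big(\frac{x_2-w^-(x_1)}{\rho_k}\Big)(1,0).$$
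The map $P$ has size $O(\delta)$ and Lipschitz constant $O(\delta/\rho_k)$. By (5.1) and the monotonicity properties of $\omega$, we have $\delta\min\{1,t/\rho_k\}\le\omega(t)$ for all $t\ge0$. Thus $P$ has modulus $\omega$ with an absolute constant.

The map $P$ vanishes on the middle half of its window. So by (5.3), at most one of the maps $P$ is nonzero at any point. As $\delta_j\to0$, their sum converges uniformly. It has size $O(\delta_1)$ and modulus $\omega$.

The maps $\tilde P$ satisfy the same size and modulus bounds with an extra factor $\rho_k/R\le e^{-6L}$. These bounds are summable, because $\sum_jT_je^{-6L_j}\le1$. The sum of the functions (5.2) also converges uniformly.

From now on, $G$ and $w$ denote the limit functions. We have shown that $G$ is $C^1$, that $\nabla G$ has modulus $\omega$, and, for large $L_1$, that
$$\|\nabla G-(0,1)\|\le\tfrac12,\qquad|G(x)-x_2|\le1. \tag{5.4}$$
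By (5.3), the last factor of (5.2) equals 1 at $(s,w(s))$ for every bump over $s$. The update rule for $w$ then gives $G(s,w(s))=0$.

Suppose that $z=(a,b)$ creates a bump of level $k$ in phase $j$. The choice of $\nu$ gives $|b-w^+(a)|\ge2\rho_{k+1}$. By (5.3), $z$ lies outside the supports of all later bumps, and $|b-w(a)|\ge\rho_{k+1}$. By (5.1) and (5.4),
$$|G(z)|>\varepsilon_j. \tag{5.5}$$
If $z$ creates no bump, then $a$ is at distance at least $2R_j$ from all later intervals. So in this case, too, $z$ lies outside the supports of all later bumps.

**4. The problem.** Put $\sigma(s)=\int_0^s\chi(2t)\,dt$. Then $0\le\sigma'\le1$, $|\sigma|\le\frac12$, and $\sigma(s)=s$ for $|s|\le\frac14$.

By rescaling one fixed function, choose smooth nondecreasing functions $\zeta_j$ that equal $-1$ to the left of $I_j$, 0 on its middle third, and 1 to its right. Their first two derivatives are $O(e^{6L_j})$. Define
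$$E(s,v)=s-\frac{\sigma(s)}{1+v^2}+\sum_{j\ge1}\varepsilon_j^3\,\zeta_j(s)\,\chi(v/\varepsilon_j), \tag{5.6}$$
$$f(x)=\big(E(x_1,G(x)),\,G(x)\big),\qquad g(x)=\big(x_1+1,\,G(x)+1\big).$$
The $j$th term of the series has $C^2$ norm $O(\varepsilon_j)$, so $\nabla E$ is bounded and Lipschitz. Thus $f'$ and $g'$ are bounded and have modulus $\omega$. By (5.4), $g'$ is nonsingular.

Put $\tau=v^2/(1+v^2)$. Then $\partial_sE\ge\tau$. The $v$-derivative of $\sigma(s)/(1+v^2)$ is at most $\sqrt\tau$ in absolute value. The $v$-derivative of the $j$th term of the series vanishes unless $\varepsilon_j/2\le|v|\le\varepsilon_j$. These ranges are disjoint, and on the $j$th range that derivative is $O(\varepsilon_j^2)$, hence at most $\sqrt\tau$ in absolute value. Therefore
$$|\partial_vE|\le2\sqrt\tau\le2,\qquad(\partial_vE)^2\le4\,\partial_sE. \tag{5.7}$$
It follows that
$$f'(g')^{-1}=\begin{pmatrix}\partial_sE&\partial_vE\\0&1\end{pmatrix}$$
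is positive semi-definite.

Since $|E(s,v)-s|\le1$, we have $f\le g$, so $r=f$. Also $f(x)-x$ is bounded. By (1.3), the level sets of $\Psi$ are bounded, and (T) holds.

Finally, $E(s,0)=(s-\sigma(s))+\sum_j\varepsilon_j^3\zeta_j(s)$ is a sum of nondecreasing functions that all vanish at $a^*$. Hence
$$|E(s,0)|\ge\varepsilon_j^3\qquad(s\notin I_j). \tag{5.8}$$
The only solution is therefore $(a^*,w(a^*))$. This proves (a).

**5. The answers.** We check that the values and Jacobians of the final maps at a point $z=(a,b)$ of phase $j$ are determined as soon as $z$ has been treated, whatever points come later.

By part 3, $G(z)$ and $\nabla G(z)$ already have their final values. The terms of the series (5.6) with index less than $j$ are known. If $z$ creates a bump, then by (5.5) all remaining terms vanish near $(a,G(z))$. Otherwise $a$ lies outside the current interval, which contains every $I_i$ with $i\ge j$. All the corresponding $\zeta_i$ then equal the same known constant $\pm1$ near $a$.

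The adversary answers with the values and Jacobians so determined. The points it has treated are thus exactly those that the method generates on $(f,g)$.

**6. The residuals.** Let $z$ belong to phase $j$. If it creates a bump, then $\|r(z)\|>\varepsilon_j$ by (5.5). Otherwise its abscissa is outside $I_j$, and (5.7) and (5.8) give
$$\varepsilon_j^3\le|f_1(z)|+2|f_2(z)|\le3\|r(z)\|.$$
Consequently $\|r(z^t)\|\ge\varepsilon_j^3/3$ for all $t\le T_j$. By (1.3), for large $j$,
$$\Psi(z^t)>e^{-250L_j}\qquad(t\le T_j).$$
Given a small $\varepsilon$, choose $j$ with $250L_j\le\ln(1/\varepsilon)<1000L_j$. By (2.2),
$$T_j\ge\tfrac12W(L_j)\ge10^{-7}\,W(\ln(1/\varepsilon)).$$
This proves (b). ∎

**Corollary 5.1** *Let $n\ge2$ and $\phi=\phi_p$.*

*(a) Let $\gamma(\varepsilon)>0$ tend to 0, however slowly, as $\varepsilon\to0$. For every deterministic first-order method there is a $C^1$ problem satisfying (T) on which, for all small $\varepsilon$, the method needs more than $\gamma(\varepsilon)\ln^2(1/\varepsilon)$ evaluations to reach $\Psi\le\varepsilon$.*

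*(b) Let $\omega$ be admissible, and consider the problems satisfying (T) whose Jacobians have modulus $\omega$ on bounded sets. Some deterministic first-order method reaches $\Psi\le\varepsilon$ in $O(\ln(1/\varepsilon))$ evaluations on each of them if and only if $\omega(t)\le t^\alpha$ on $(0,1]$ for some $\alpha>0$.*

*Proof* (a) By Lemma 2.1, there is a gauge with $\Lambda(s)\le10^{-7}/\gamma(e^{-s})$ for large $s$. Apply Theorem 5.1.

(b) Put $\alpha=\inf_{s>0}\Lambda(s)/s$. The condition on $\omega$ holds exactly when $\alpha>0$. In that case apply Remark 2.1 and Theorem 4.1. If $\alpha=0$, then $W(L)/L\to\infty$, and Theorem 5.1 applies. ∎

## Final remarks

Theorem 4.1 replaces the nonsingularity of $\nabla g$ and the bounded level sets in the convergence result of Tawhid et al. (2018) by weaker conditions. With a different algorithm, it gives convergence of the whole sequence and a rate, and it uses no Jacobian. Theorem 5.1 shows that the order of this rate is the best possible for deterministic first-order methods in each fixed dimension $n\ge2$. If $h^{-1}$ could be evaluated at no cost, Theorem 3.1 would give $O(n\ln(1/\varepsilon))$ evaluations. The loss of linear convergence below Hölder regularity is therefore due to the change of variables.

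Three questions remain open:

- What is the optimal dependence on $n$? We do not claim that the factor $n^2\ln(n+1)$ in (4.3) is sharp.
- Does Theorem 5.1 extend to randomized methods?
- Can (4.3) be attained with polynomially many arithmetic operations per evaluation?
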